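# The Minimax Regret of Learning a Kalman Filter from Scalar Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kalman filter is the optimal predictor for a known linear Gaussian system. When the system is unknown, online algorithms can compete with this filter at polylogarithmic regret, but their guarantees depend on stability margins or on the structure of the spectrum, and the optimal regret has remained unknown. We determine it for scalar observations, up to an additive constant. Over all non-explosive systems in innovation form with a $d$-dimensional state, the minimax expected regret after $T$ rounds is
$$2d\log T+4\lfloor d/2\rfloor\log\log T+O(1)$$
times the innovation variance. Both the system and its filter may have eigenvalues of any multiplicity on the unit circle. The result extends to every non-explosive ARMA$(p,q)$ class. For the logarithmic loss we also find the constant term, both in expectation and against arbitrary sequences. The classical formulas of Clarke–Barron and Rissanen do not cover these classes, whose Jeffreys integral is infinite when $\max(p,q)\ge2$. Our proofs rest on a separation inequality for causal filters that needs no stability margin.

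## 1 Introduction

Linear dynamical systems are a basic model of sequential data, in control, signal processing and machine learning. When the system is known and the noise is Gaussian, the best prediction of the next observation is given by the Kalman filter (Kalman, 1960). A learner who does not know the system must infer it from the trajectory being predicted. Its *regret* is its cumulative loss minus that of the filter.

The difficult systems are those with long memory. If the transition matrix has eigenvalues on the unit circle, the observations do not mix and may grow polynomially. If the filter has eigenvalues near the circle, no short autoregression approximates it. Polylogarithmic regret is known in many such cases (Ghai et al., 2020; Rashidinejad et al., 2020; Tsiamis & Pappas, 2023), and Qian & Zheng (2025) reach $O(\log^3T)$. These bounds depend on the stability margin of the filter or restrict its spectrum. Even for a pure autoregression of order $p$, repeated unit roots raise the regret of least squares from $p\log T$ to $(p+p^2)\log T$ (Wei, 1987). This leaves open how much of the cost of long memory is unavoidable.

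We answer this question for scalar observations. Long memory costs nothing at order $\log T$, and it costs $2\log\log T$ for each pair of complex conjugate poles or zeros that the model allows. Our contributions are organized as follows.

- In Section 3, we define the model and three notions of regret. Theorem 1 gives the minimax regret up to $O(1)$ for the squared loss, and up to $o(1)$ for the expected and adversarial logarithmic losses.
- In Section 4, we develop the method. Propositions 1 to 3 show that distant filters can be told apart, uniformly over the class. Propositions 4 to 6 count the distinguishable filters. Proposition 7 gives an explicit predictor that attains the optimal squared-loss regret without knowing the noise level.
- In Section 5, we evaluate the formulas for small orders. Classes with the same number of parameters can have regrets whose difference is unbounded.

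## 2 Background and related work

**Online prediction of linear systems.** Ghai et al. (2020), Tsiamis & Pappas (2023) and Qian & Zheng (2025) approximate the Kalman filter by a regression on recent observations, which requires the filter to forget exponentially fast. Spectral filtering (Hazan et al., 2017; Rashidinejad et al., 2020) avoids this requirement for real spectra. Nonstochastic versions of the problem are studied by Anava et al. (2013), Marsden & Hazan (2026) and Pai & Zheng (2026), among others. Most of these works allow vector observations, and their algorithms are cheaper than ours. They do not identify the minimax regret.

**Asymptotics for a fixed system.** For stable, invertible and identifiable ARMA$(p,q)$ models, the rate $(p+q)\log T$ is classical. Rissanen (1984) gives a lower bound for almost every parameter, and Lai & Ying (1991) and Gerencsér (1994) give predictors that attain it. These results are not uniform near the unit circle or near pole–zero cancellations.

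**Universal coding.** For a regular $n$-dimensional family on a compact set, with Fisher information $I$ per observation, the minimax expected logarithmic regret is
$$\frac n2\log\frac{T}{2\pi e}+\log\int\sqrt{\det I}+o(1)$$
(Clarke & Barron, 1994). Against arbitrary sequences, $2\pi e$ becomes $2\pi$ (Rissanen, 1996). The boundary of the parameter set has been handled for multinomials (Xie & Barron, 1997; 2000) and finite Markov chains (Takeuchi et al., 2013), where the integral is finite. Giurcăneanu & Rissanen (2006) use Rissanen's formula to select ARMA orders. To our knowledge, no corresponding expansion was known for the full ARMA class.

**Techniques.** We use several established ideas. Amari (1987) observed that the logarithm of the spectrum flattens the Fisher metric of stationary linear systems, and we use a finite-horizon version of this fact. We localize likelihoods through Hellinger affinities, following Ibragimov & Has'minskii (1981). We mix over nets as in Yang & Barron (1999), and give the boundary its own mixture component as Xie and Barron do.

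## 3 Online Prediction of Non-Explosive Systems

**Notations.** For a real power series $f=\sum_kf_kz^k$, let $[f]_t$ be the $t\times t$ lower triangular Toeplitz matrix with entries $f_{i-j}$. Then $[fg]_t=[f]_t[g]_t$. Its Frobenius norm is submultiplicative and is denoted by
$$\|f\|_t^2=\sum_{k<t}(t-k)f_k^2,$$
with inner product $\langle\cdot,\cdot\rangle_t$. The Euclidean norm is $|\cdot|$. Positive constants $c,C$ depend only on the orders $p,q$, unless stated otherwise.

### 3.1 Framework

**Assumption 1 (Non-explosive ARMA sequences).** *Fix integers $p,q\ge0$ with $n:=p+q\ge1$.*

- ***Parameter.** The compact set $\Theta\subset\mathbb R^n$ consists of the coefficient vectors $\theta$ of pairs of real polynomials*
$$A(z)=\prod_{i=1}^p(1-a_iz),\qquad B(z)=\prod_{j=1}^q(1-b_jz),\qquad |a_i|\le1,\quad |b_j|\le1 .$$
- ***Observations.** With $H_\theta=B/A$, we observe $y_{1:T}=\sigma[H_\theta]_T\,\varepsilon_{1:T}$, where $\sigma>0$ and the $\varepsilon_t$ are independent standard Gaussians.*

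We call the $a_i$ *poles*, the $b_j$ *zeros*, and both *roots*. Roots may repeat or cancel. The conditional mean of $y_t$ given the past is
$$m_t^\theta=y_t-([1/H_\theta]_t\,y_{1:t})_t,$$
which depends only on $y_{1:t-1}$. We write $P_\theta$ for the law of the observations when $\sigma=1$, and also for its density.

**Kalman filters.** A linear Gaussian system whose filter is in steady state has the innovation form
$$\zeta_{t+1}=F\zeta_t+K\sigma\varepsilon_t,\qquad y_t=v^\top\zeta_t+\sigma\varepsilon_t,\qquad \zeta_1=0\in\mathbb R^d,$$
where $v^\top\zeta_t$ is the Kalman prediction. We call it non-explosive if $F$ and $F-Kv^\top$ have spectral radius at most one. Its transfer function is
$$1+zv^\top(I-zF)^{-1}K=\frac{\det(I-z(F-Kv^\top))}{\det(I-zF)}.$$
Conversely, a companion matrix and pole placement realize any pair $(A,B)$. Non-explosive innovation forms are therefore exactly the case $p=q=d$ of Assumption 1.

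**Regrets.** A point predictor outputs $\hat y_t$ as a function of $y_{1:t-1}$. A probabilistic predictor outputs conditional densities, whose product is a density $Q$ on $\mathbb R^T$. Both may depend on $p,q,T$. We study
$$\mathcal R_T^{\rm sq}=\inf_{\hat y}\sup_{\theta,\sigma}\frac1{\sigma^2}\,\mathbb E\sum_{t=1}^T\big[(y_t-\hat y_t)^2-(y_t-m_t^\theta)^2\big],$$
$$\mathcal R_T^{\log}=\inf_Q\sup_\theta \mathrm{KL}(P_\theta\|Q),\qquad \mathcal R_T^{\rm adv}=\inf_Q\sup_{y\in\mathbb R^T}\sup_\theta\log\frac{P_\theta(y)}{Q(y)} .$$
The expectation in the first line equals $\sum_t\mathbb E(\hat y_t-m_t^\theta)^2$. The last quantity makes no assumption on the sequence. For $\Theta'\subset\Theta$, put
$$\mathcal S(\Theta')=\int\sup_{\theta\in\Theta'}P_\theta(y)\,dy .$$
Then $\mathcal R_T^{\rm adv}=\log\mathcal S(\Theta)$, and the optimal $Q$ is proportional to $\sup_\theta P_\theta$ (Shtarkov, 1987).

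### 3.2 Main result

Let $\mathrm{Cat}=\sum_{k\ge0}(-1)^k(2k+1)^{-2}$ be Catalan's constant, and define
$$\kappa=\lfloor p/2\rfloor+\lfloor q/2\rfloor,\qquad V=\frac{\pi^\kappa}{\lfloor p/2\rfloor!\,\lfloor q/2\rfloor!}\times\begin{cases}1&\text{if $p$ and $q$ are even,}\\ \pi&\text{if exactly one is odd,}\\ 8\,\mathrm{Cat}&\text{if both are odd.}\end{cases}$$

**Theorem 1 (Minimax regret without a stability margin).** *For fixed $p,q$ and $T\to\infty$,*
$$\begin{aligned}
\mathcal R_T^{\rm sq}&=n\log T+2\kappa\log\log T+O(1),\\
\mathcal R_T^{\log}&=\frac n2\log\frac T{2\pi e}+\kappa\log\log T+\log V+o(1),\\
\mathcal R_T^{\rm adv}&=\frac n2\log\frac T{2\pi}+\kappa\log\log T+\log V+o(1).
\end{aligned}$$
*The first formula also holds when $\sigma$ is known. In particular, the minimax squared-loss regret against Kalman filters of state dimension $d$ is $2d\log T+4\lfloor d/2\rfloor\log\log T+O(1)$.*

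The proof is in Appendix A.8 and uses the results of Section 4.

**Remark 1.** The second term has a simple explanation. For a conjugate pair at distance $x\ge1/T$ from the circle, both the modulus and the angle can be resolved to precision $\sqrt{x/T}$. The annulus at distances $[x,2x]$ has area of order $x$, so it holds about $T$ distinguishable pairs, whatever $x$ is. There are about $\log T$ such annuli, and the learner must find out which one contains each pair.

**Comparison with least squares.** For $A=(1-z)^p$ and $q=0$, the regret of least squares is asymptotic in probability to $(p+p^2)\log T$ (Wei, 1987). Theorem 1 guarantees $(1+o(1))\,p\log T$ on the same system. The factor $p+1$ can thus be removed by a learner who knows only that the system is not explosive.

## 4 The Geometry of Causal Filters

We take $\sigma=1$ until Section 4.3, and write
$$N_T=T^{n/2}(\log T)^\kappa,\qquad r_t=(\log t)^{2n}.$$

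### 4.1 Uniform separation

Let $\theta$ be the true parameter and $\theta'$ a candidate. They are compared through the ratio
$$G=\frac{H_\theta}{H_{\theta'}}=\prod_{i=1}^n\frac{1-\mu_iz}{1-\lambda_iz}=1+\sum_{k\ge1}g_kz^k,\qquad \rho_t=\rho_t(\theta,\theta')=\|G-1\|_t. \tag{1}$$
The $\lambda_i$ are the poles of $\theta$ and the zeros of $\theta'$. The $\mu_i$ are the zeros of $\theta$ and the poles of $\theta'$.

The matrices $[H_\theta]_t$ have determinant one. With $\varepsilon=\varepsilon_{1:t}$, the likelihood ratio and the difference of predictions are therefore
$$L_t(\theta'):=\frac{P_{\theta'}(y_{1:t})}{P_\theta(y_{1:t})}=\exp\Big(\frac{|\varepsilon|^2-|[G]_t\varepsilon|^2}2\Big),\qquad D_{t+1}(\theta'):=m_{t+1}^{\theta'}-m_{t+1}^\theta=-\sum_{k=1}^tg_k\varepsilon_{t+1-k}. \tag{2}$$
In particular, $\mathrm{KL}(P_\theta\|P_{\theta'})=\rho_T^2/2$.

Our first result is an inequality of Remez–Turán type. It says that two filters cannot start to disagree abruptly.

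**Proposition 1.** *For $2n\le s\le t$, we have $\rho_t^2\le t\sum_{k=1}^tg_k^2\le C(t/s)^{2n}\rho_s^2$.*

A large Kullback–Leibler divergence does not by itself yield a reliable test, since it may come from a few large singular values of $[G]_t$. Time invariance rules this out.

**Proposition 2 (Separation).** *If $t\ge2n$ and $\rho_t\ge1$, then $\mathbb E_\theta\sqrt{L_t(\theta')}\le\exp(-c\rho_t^{1/n})$.*

*Proof sketch.* The function $t\mapsto-\log\mathbb E_\theta\sqrt{L_t}$ has nondecreasing increments. By Proposition 1, it is already bounded below at a time of order $t\rho_t^{-1/n}$.

We call $\theta'$ *near* at time $t$ if $\rho_t(\theta,\theta')\le r_t$, and *far* otherwise.

**Proposition 3 (Localization).** *There are $c_0>0$ and $t_0$ such that, for all $\theta\in\Theta$ and $t\ge t_0$, with $P_\theta$-probability at least $1-e^{-c_0\log^2t}$, every far $\theta'$ satisfies $L_t(\theta')\le e^{-c_0\log^2t}$.*

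Full proofs are in Appendices A.1 to A.3.

### 4.2 Counting the filters

The logarithm of the transfer function is additive over the roots:
$$X_\theta=\log H_\theta=\sum_{k\ge1}\Big(\sum_ia_i^k-\sum_jb_j^k\Big)\frac{z^k}k .$$
The score in any direction $\partial$ is
$$\partial\log P_\theta(y)=\varepsilon^\top[\partial X_\theta]_T\,\varepsilon,\qquad \varepsilon=[1/H_\theta]_T\,y. \tag{3}$$
It has mean zero and variance $\|\partial X_\theta\|_T^2$.

The *depth* of a root $\lambda$ is $x=1-|\lambda|$. We describe a conjugate pair $(1-x)e^{\pm i\omega}$ by the coordinates $(x,\omega)$, with $\omega\in[0,\pi]$, and a real root by its value.

**The bulk.** For small $\eta>0$, let $\Theta_\eta$ be the set of parameters with the following properties. It depends on $T$.

- There are $\lfloor p/2\rfloor$ conjugate pairs of poles and $\lfloor q/2\rfloor$ conjugate pairs of zeros, all with depth in $[T^{-1+\eta},T^{-\eta}]$.
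- Their $\kappa$ angles, together with $0$ and $\pi$, are pairwise at least $\eta$ apart.
- The remaining real roots have depth at least $\eta$. If there are two, they are at least $\eta$ apart.

We list the pairs of poles, and the pairs of zeros, by increasing angle. A point of $\Theta_\eta$ then has unique root coordinates $\xi\in\mathbb R^n$.

**Proposition 4 (Cells).** *For $T\ge2$, the set $\Theta$ is covered by at most $CN_T$ subsets, called cells, with the following properties.*

- *(a) Any two points of a cell satisfy $\rho_T\le C$.*
- *(b) Every cell $\Theta'$ satisfies $\mathcal S(\Theta')\le C$.*
- *(c) For $T\ge T_0(\eta)$, the set $\Theta\setminus\Theta_\eta$ is covered by $C\sqrt\eta\,N_T$ cells, where $C$ does not depend on $\eta$.*

On the bulk, the Fisher information is close to a block diagonal matrix $J(\theta)$. A pair of depth $x$ contributes the block $(T/x)I_2$. A single real root $a$ contributes $T/(1-a^2)$. A real pole $a$ and a real zero $b$ together contribute
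$$T\begin{pmatrix}(1-a^2)^{-1}&-(1-ab)^{-1}\\-(1-ab)^{-1}&(1-b^2)^{-1}\end{pmatrix}.$$
Let $\theta_u$ be the parameter with root coordinates $\xi+J(\theta)^{-1/2}u$, and put $R_T=r_T\log T$.

**Proposition 5 (Local expansion).** *Fix $\eta$. As $T\to\infty$, the following hold uniformly over $\theta\in\Theta_\eta$.*

- *(a) For $|u|\le R_T$, we have $\theta_u\in\Theta_{\eta/2}$, and $J(\theta_u)=(1+o(1))J(\theta)$ as quadratic forms.*
- *(b) There is a random vector $\Delta$ such that $\mathbb E_\theta e^{\langle v,\Delta\rangle}\to e^{|v|^2/2}$ for every $v\in\mathbb R^n$, and*
$$\mathbb E_\theta\sup_{|u|\le R_T}\Big|\log L_T(\theta_u)-\langle u,\Delta\rangle+\tfrac12|u|^2\Big|\to0 .$$
- *(c) For each fixed $\ell$, the quantity $\mathbb E_\theta\sup_{|u|\le\ell}L_T(\theta_u)^2$ stays bounded.*
- *(d) Every $\theta'\in\Theta_\eta$ that is near at time $T$ equals $\theta_u$ for some $|u|\le R_T$.*

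**Proposition 6 (Volume).** *Let $d\mathrm{Vol}=\sqrt{\det J}\,d\xi$. Then $\mathrm{Vol}(\Theta_\eta)=V_\eta N_T$, where $V_\eta$ does not depend on $T$ and increases to $V$ as $\eta\downarrow0$.*

These propositions are proved in Appendices A.4 to A.6.

### 4.3 An optimal predictor

Let $\mathcal N_s$ contain one point from each cell for horizon $s$. We define a prior $w$ as follows. For each $j\ge1$ with $2^j<T$, it spreads mass $2^{-j-1}$ uniformly on $\mathcal N_{2^j}$. It spreads the remaining mass, which is at least $1/2$, uniformly on $\mathcal N_T$. Put
$$E_t(\theta')=\sum_{s\le t}(y_s-m_s^{\theta'})^2,\qquad \hat\sigma_t^2=\frac1t\min_{w(\theta')>0}E_t(\theta').$$
The predictor is $\hat y_1=0$ and
$$\hat y_{t+1}=\frac{\sum_{\theta'}w(\theta')\,e^{-E_t(\theta')/(2\hat\sigma_t^2)}\,m_{t+1}^{\theta'}}{\sum_{\theta'}w(\theta')\,e^{-E_t(\theta')/(2\hat\sigma_t^2)}} . \tag{4}$$
It is defined almost surely, because $E_t\ge y_1^2$. It runs $O(N_T)$ filters in parallel.

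**Proposition 7.** *For every $\theta\in\Theta$ and $\sigma>0$, the predictor (4) satisfies*
$$\sum_{t\le T}\mathbb E(\hat y_t-m_t^\theta)^2\le\sigma^2(2\log N_T+C).$$

The observations are unbounded, so the usual mixability argument for exponential weights does not apply. The proof, in Appendix A.7, shows instead that the squared error exceeds twice the logarithmic regret of each round by a summable amount.

## 5 Examples

The table evaluates Theorem 1 for small orders.

| Class | $n$ | $\kappa$ | $V$ | $\mathcal R_T^{\rm sq}$, up to $O(1)$ |
|---|---|---|---|---|
| AR(1) | 1 | 0 | $\pi$ | $\log T$ |
| Kalman, $d=1$ | 2 | 0 | $8\,\mathrm{Cat}$ | $2\log T$ |
| AR(2) | 2 | 1 | $\pi$ | $2\log T+2\log\log T$ |
| Kalman, $d=2$ | 4 | 2 | $\pi^2$ | $4\log T+4\log\log T$ |
| Kalman, $d=3$ | 6 | 2 | $8\pi^2\,\mathrm{Cat}$ | $6\log T+4\log\log T$ |
| AR(6) | 6 | 3 | $\pi^3/6$ | $6\log T+6\log\log T$ |

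When $\kappa=0$, the expansions take the classical form, with $V$ the Jeffreys integral. The second and third rows have the same number of parameters, but only AR(2) contains slowly damped oscillations of arbitrary frequency. Its regret is larger by $2\log\log T+O(1)$.

## Conclusion

We determined the minimax regret of online prediction for non-explosive linear Gaussian systems with scalar observations. Unit roots, Jordan blocks, slow filters and cancellations together cost only a $\log\log T$ term, whose coefficient counts the possible oscillatory modes.

The results have limits. The orders are fixed, the horizon is known, and the filter starts in steady state. The squared-loss guarantee is in expectation, and the logarithmic losses use a known noise level. The predictor runs in time polynomial in $T$ but exponential in the order. Vector observations would need another argument, because matrix transfer functions do not commute and their logarithms are no longer additive.

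## A Proofs

We use two standard facts.

**(Q) Gaussian quadratic forms.** For a real matrix $M$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$\mathbb P(|\varepsilon^\top M\varepsilon-\operatorname{tr}M|>s)\le2\exp\big(-c\min\{s^2/\|M\|_F^2,\ s/\|M\|_{\rm op}\}\big).$$
Hence the centered form has $L^m$ norm at most $C_m\|M\|_F$. If $M$ is symmetric and $\|M\|_{\rm op}\le1/4$, diagonalization gives
$$\log\mathbb E e^{\varepsilon^\top M\varepsilon}=\operatorname{tr}M+\|M\|_F^2\,(1+O(\|M\|_{\rm op})).$$

**(M) Morrey's inequality.** Let $U$ be the unit cube or ball of $\mathbb R^n$, let $m=n+1$, and let $f$ be $C^1$ on $U$. Then $\sup_{u,u'}|f(u)-f(u')|^m\le C\int_U|\nabla f|^m$. For positive $f$, applying this to $f^{1/m}$ gives
$$\sup_Uf\le C\int_Uf\,(1+|\nabla\log f|^m).$$

### A.1 Proof of Proposition 1

The first inequality follows from the definition of $\rho_t$.

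For the second, let $S$ be the forward shift on sequences. The product $G\prod_i(1-\lambda_iz)$ has degree at most $n$, so $\prod_i(S-\lambda_i)$ annihilates $(g_k)_{k\ge1}$. Its multiple $\prod_i(S^h-\lambda_i^h)$ does too, for every integer $h\ge1$.

Fix $1\le r\le h$ and put $u_j=g_{r+jh}$ for $j\ge0$. The generating function of $(u_j)$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\lambda_i^hz)$. The coefficients of this polynomial have modulus at most $2^n\max_{i<n}|u_i|$. Since $|\lambda_i|\le1$, the coefficient of $z^j$ in $1/\prod_i(1-\lambda_i^hz)$ has modulus at most $\binom{j+n-1}{n-1}$. Therefore
$$|u_j|\le C(1+j)^{n-1}\max_{i<n}|u_i|.$$
For $h\le t$, we square and sum over $r\le h$ and $j\le t/h$ to get
$$\sum_{k=1}^tg_k^2\le C(t/h)^{2n-1}\sum_{k=1}^{nh}g_k^2 .$$
Take $h=\lfloor s/(2n)\rfloor\ge s/(4n)$. Then $nh\le s/2$, so the last sum is at most $2\rho_s^2/s$. ∎

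### A.2 Proof of Proposition 2

A Gaussian integral gives $\mathbb E_\theta\sqrt{L_t}=e^{-\phi(t)/2}$, where
$$\phi(t)=\log\det\frac{I+[G]_t[G]_t^\top}2 .$$
This is the log-determinant of the covariance of $\chi=(\varepsilon'+[G]_t\varepsilon)/\sqrt2$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Hence $\phi(t)=\sum_{k\le t}\log v_k$, with $v_k=\operatorname{Var}(\chi_k\mid\chi_{1:k-1})$.

Given $(\varepsilon_1,\varepsilon_1')$, the value $\chi_1$ is known, and $(\chi_2,\chi_3,\dots)$ is a known sequence plus a copy of $(\chi_1,\chi_2,\dots)$. Thus
$$v_{k+1}\ge\operatorname{Var}(\chi_{k+1}\mid\chi_{1:k},\varepsilon_1,\varepsilon_1')=v_k,$$
and so
$$\phi(t)\ge(t/s)\,\phi(s)\qquad\text{for }s\le t. \tag{5}$$

Write the singular values of $[G]_s$ as $e^{\alpha_i}$. Its determinant is one, so $\sum_i\alpha_i=0$. It follows that
$$\phi(s)=\sum_i\log\cosh\alpha_i,\qquad \rho_s^2=\|[G]_s\|_F^2-s=\sum_i(e^{2\alpha_i}-1-2\alpha_i).$$
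If every $|\alpha_i|\le1$, the two sums are comparable term by term. Otherwise $\phi(s)\ge\log\cosh1$. In both cases $\phi(s)\ge c\min(1,\rho_s^2)$.

Choose $s=\max(2n,\lceil t\rho_t^{-1/n}\rceil)\le t$. Proposition 1 gives $\rho_s^2\ge c$. Applied with $2n$ in place of $s$, it also gives $\rho_t\le Ct^n$, because $\rho_{2n}$ is bounded on $\Theta\times\Theta$. Hence $s\le Ct\rho_t^{-1/n}$, and (5) yields $\phi(t)\ge c\rho_t^{1/n}$. ∎

### A.3 Proof of Proposition 3

The first $t+1$ coefficients of $1/A$ and $1/B$ are bounded by $t^C$, uniformly on $\Theta$. Moreover $1/B'-1/B''=(B''-B')/(B'B'')$. The map $\theta'\mapsto(g_1,\dots,g_t)$ is therefore bounded by $t^C$ and $t^C$-Lipschitz. By (2),
$$\sup_{\theta'}|D_{t+1}(\theta')|\le t^C|\varepsilon|,\quad\text{and on }\{|\varepsilon|^2\le2t\}\text{ both }\log L_t\text{ and }D_{t+1}\text{ are }t^C\text{-Lipschitz in }\theta'. \tag{6}$$

Choose a $t^{-C}$-net inside the far set, with at most $t^{C'}$ points. At each point, Proposition 2 gives $\mathbb E\sqrt{L_t}\le e^{-c\log^2t}$. By Markov's inequality,
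$$\mathbb P(L_t>e^{-c\log^2t})\le e^{-(c/2)\log^2t}.$$
Also $\mathbb P(|\varepsilon|^2>2t)\le2e^{-c't}$. A union bound and (6) give the claim with $c_0=c/4$, for $t$ large. ∎

### A.4 Proof of Proposition 4

**Construction.** Divide the depths into $O(\log T)$ layers. The first is $[0,1/T]$, with scale $s=1/T$. The others are $[s,2s]\cap[0,1]$, with scales $s=2^j/T<1$ for $j\ge0$.

Differentiate $X_\theta$ with respect to a coordinate of a root of depth $x$. The coefficient of $z^k$ in the result has modulus at most $2(1-x)^{k-1}$. In a layer of scale $s$ we therefore have
$$\|\partial X_\theta\|_T^2\le4T\min(T,1/x)\le4T/s .$$

In each layer, cut the range of depths, and the range $[0,\pi]$ of angles, into as few equal intervals of length at most $\sqrt{s/T}$ as possible. This gives $O(\sqrt{Ts})$ depth intervals and $O(\sqrt{T/s})$ angle intervals. A conjugate pair thus has $O(T)$ boxes per layer and $O(T\log T)$ in total. A real root has $O(\sqrt{Ts})$ boxes per layer, counting both signs, and $O(\sqrt T)$ in total.

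A cell is specified by the numbers of conjugate pairs of poles and of zeros, and by one box for each pair and each real root. There are $O(T^{n/2}\log^kT)$ cells with $k$ pairs, and $k\le\kappa$. Each cell is the image of $[0,1]^n$ under a smooth map with $\|\partial_iX\|_T\le2$ for every $i$.

**(a)** Within a cell, $\|X_\theta-X_{\theta'}\|_T\le2n$. Submultiplicativity gives $\rho_T=\|e^{X_\theta-X_{\theta'}}-1\|_T\le e^{2n}-1$.

**(b)** For each $y$, apply (M) to $P_\theta(y)$ as a function on the cube. Integrating over $y$ bounds $\mathcal S(\Theta')$ by
$$C\int_{[0,1]^n}\big(1+\mathbb E_\theta|\nabla\log P_\theta|^{n+1}\big).$$
This is bounded, by (3) and (Q).

**(c)** We count the cells for each way of leaving the bulk, with $T$ large.

- Having fewer than $\kappa$ pairs accounts for $O(N_T/\log T)$ cells.
- A pair with depth outside $[T^{-1+\eta},T^{-\eta}]$ lies in one of $O(\eta\log T)$ layers. This accounts for $O(\eta N_T)$ cells.
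- A real root of depth less than $\eta$ lies in one of $O(\sqrt{\eta T})$ boxes. This accounts for $O(\sqrt\eta N_T)$ cells.
- Suppose an angle is within $\eta$ of $0$, of $\pi$ or of another angle. Once the other boxes are fixed, it lies in a bounded number of segments of length $3\eta$. Each meets $O(\eta\sqrt{T/s})$ angle intervals of a layer of scale $s$. This accounts for $O(\eta N_T)$ cells.
- Suppose the two real roots are within $\eta$ of each other. Once the box of one is fixed, the other lies in a segment of length $3\eta$. The number of boxes meeting this segment is at most
$$C\sum_{s\le\eta}\sqrt{Ts}+C\sum_{s>\eta}\big(1+\eta\sqrt{T/s}\big)=O(\sqrt{\eta T}).$$
This accounts for $O(\sqrt\eta N_T)$ cells.

For $T\ge T_0(\eta)$, none of the implied constants depends on $\eta$. ∎

### A.5 Proof of Proposition 5

Constants may now depend on $\eta$. Put $\delta=T^{-\eta/2}$ and $R=R_T$. For large $T$, a parameter in $\Theta_\eta$ has the following properties.

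- Every depth satisfies $(Tx)^{-1/2}\le\delta$, and every conjugate pair has $\sqrt x\le\delta$.
- The $n$ roots are pairwise at least $c$ apart.
- Any two roots $\lambda,\lambda'$, possibly equal, satisfy $|1-\lambda\lambda'|\ge c$, unless they form a nonreal conjugate pair.
- The block of $J$ belonging to a root of depth $x$ has eigenvalues comparable to $T/x$.

**(a)** For $|u|\le R$, the coordinates of a root of depth $x$ move by at most $CR\sqrt{x/T}\le CR\delta x=o(x)$. Both claims follow from the definitions of $\Theta_\eta$ and $J$.

**(b)** *Step 1: the Fisher information.* For a pair of poles, the coefficients of $z^k$ in $\partial_xX$ and $\partial_\omega X$ are
$$-2(1-x)^{k-1}\cos k\omega\qquad\text{and}\qquad-2(1-x)^k\sin k\omega .$$
For a real pole $a$, the coefficient in $\partial_aX$ is $a^{k-1}$. For zeros, the signs are reversed.

Consider two coordinates $i,j$, belonging to roots of depths $x,x'$. Replacing the weights $(T-k)_+$ by $T$ changes $\langle\partial_iX,\partial_jX\rangle_T$ by at most
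$$4\sum_kk\,[(1-x)(1-x')]^{k-1}\le\frac4{xx'}\le\frac{4\delta^2T}{\sqrt{xx'}} .$$
After this replacement, the entry is $T$ times a combination of geometric series with ratios $\lambda\lambda'$. If both roots are real, it equals $J_{ij}$. The two diagonal entries of a pair equal $T/x+O(T)$. Every other entry involving a pair is $O(T)$. Since $\sqrt{xx'}\le\delta$ when a pair is involved, in all cases
$$\langle\partial_iX,\partial_jX\rangle_T=J_{ij}+O(\delta T/\sqrt{xx'}).$$

From now on, derivatives are with respect to $u$. Let $Y(u)=X_{\theta_u}-X_\theta$ and $W_i=\partial_iY(0)$. We have shown that the Gram matrix $(\langle W_i,W_j\rangle_T)$ is $I+O(\delta)$.

*Step 2: derivative bounds.* By (a), the depths change only by factors $1+o(1)$ on $|u|\le R$. A root of depth $x$ contributes at most $C\sqrt{x/T}(1-x)^{k-1}$ to the coefficient of $z^k$ in $\partial_iY$. It contributes at most $C(x/T)k(1-x)^{(k-2)_+}$ to that in $\partial_i\partial_jY$. The operator norm of $[f]_T$ is at most $\sum_k|f_k|$. Summing these bounds gives, on $|u|\le R$,
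$$\|\partial_iY\|_T\le C,\qquad \|[\partial_iY]_T\|_{\rm op}\le C\delta,\qquad \|\partial_i\partial_jY\|_T\le C\delta .$$
The ratio in (1) is $G=e^{-Y}$. Taylor's formula then yields
$$\|[G-1]_T\|_{\rm op}\le CR\delta,\qquad \Big\|G-1+\sum_ju_jW_j\Big\|_T\le CR^2\delta,\qquad \|G\,\partial_iY-W_i\|_T\le CR\delta. \tag{7}$$

*Step 3: the expansion.* Set $\Delta_i=\varepsilon^\top[W_i]_T\varepsilon$. The symmetrized matrix of $\langle v,\Delta\rangle$ has trace zero, operator norm $O(\delta)$, and squared Frobenius norm $|v|^2/2+O(\delta)$. By (Q), $\mathbb Ee^{\langle v,\Delta\rangle}\to e^{|v|^2/2}$.

Let $\operatorname{rem}(u)=\log L_T(\theta_u)-\langle u,\Delta\rangle+|u|^2/2$. By (2),
$$\partial_i\operatorname{rem}(u)=\varepsilon^\top M_i\varepsilon+u_i,\qquad M_i=[G]_T^\top[G\,\partial_iY]_T-[W_i]_T .$$
By (7), $\|M_i\|_F\le CR\delta$. The series $G\,\partial_iY$ has no constant term, so (7) and Step 1 give
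$$\operatorname{tr}M_i=\langle G-1,G\,\partial_iY\rangle_T=-u_i+O(R^2\delta).$$
By (Q), $\partial_i\operatorname{rem}(u)$ has $L^{n+1}$ norm at most $CR^2\delta$. Since $\operatorname{rem}(0)=0$, inequality (M), rescaled to the ball of radius $R$, gives
$$\mathbb E\sup_{|u|\le R}|\operatorname{rem}(u)|\le CR^3\delta\to0 .$$

**(c)** For $|u|\le\ell$, the variable $\log L_T(\theta_u)$ is a quadratic form with matrix $(I-[G]_T^\top[G]_T)/2$. Its trace is $-\rho_T^2/2$. By (7), the trace and the Frobenius norm are bounded, and the operator norm tends to zero. By (Q), $\mathbb EL_T^4$ is bounded. By Step 3 and (Q), every fixed moment of $\nabla\log L_T$ is also bounded. Apply (M) to $L_T^2$ on the ball of radius $\ell$, take expectations, and use the Cauchy–Schwarz inequality.

**(d)** All the $\lambda_i$ in (1) have modulus at most $1-T^{-1+\eta}$. Hence $|g_k|\le Ck^{n-1}(1-T^{-1+\eta})^{k-n}$, and $\sum_{k>T/2}g_k^2=o(1/T)$. Since $\rho_T\le r_T$, we get $\sum_{k\ge1}g_k^2\le3r_T^2/T$. The function
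$$\Psi(z)=\frac{\prod_i(z-\mu_i)-\prod_i(z-\lambda_i)}{\prod_i(1-\bar\lambda_iz)}$$
is analytic on the closed unit disc, and $|\Psi(z)|=|G(1/z)-1|$ on the circle. By Parseval's identity, its Taylor coefficients have squared sum at most $3r_T^2/T$. By the Cauchy–Schwarz inequality,
$$|\Psi(z)|^2\le\frac{3r_T^2}{T(1-|z|^2)}\qquad\text{for }|z|<1 .$$
Evaluate at $z=\lambda\in\{\lambda_1,\dots,\lambda_n\}$. The denominator of $\Psi(\lambda)$ has modulus at most $2^{n-1}(1-|\lambda|^2)$, so
$$\prod_i|\lambda-\mu_i|\le Cr_T\sqrt{(1-|\lambda|)/T}.$$

Suppose $\lambda$ is a pole of $\theta$, of depth $x$. It is at distance at least $c$ from all zeros of $\theta$, and from all but at most one pole of $\theta'$. Hence some pole of $\theta'$ lies within $Cr_T\sqrt{x/T}$ of it. In the same way, each zero of $\theta'$, of depth $x$, lies within $Cr_T\sqrt{x/T}$ of a zero of $\theta$.

These distances are $o(x)$, so matched roots have comparable depths. By separation, the matching is a bijection that preserves realness and the order of the angles. Thus $\theta'=\theta_u$ with $|u|\le Cr_T\le R_T$. ∎

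### A.6 Proof of Proposition 6

The integral factorizes. The depth of each pair contributes
$$T\int_{T^{-1+\eta}}^{T^{-\eta}}\frac{dx}x=(1-2\eta)T\log T .$$
The ordered angles range over a set whose measure increases to $\pi^\kappa/(\lfloor p/2\rfloor!\lfloor q/2\rfloor!)$. A single real root contributes $\sqrt T$ times a quantity that increases to $\int_{-1}^1(1-a^2)^{-1/2}da=\pi$. Two real roots contribute $T$ times a quantity that increases to
$$\iint_{(-1,1)^2}\frac{|a-b|\,da\,db}{(1-ab)\sqrt{(1-a^2)(1-b^2)}} .$$
Substitute $a=\tanh u$ and $b=\tanh(u-s)$, and use $\int_{\mathbb R}\frac{du}{\cosh u\cosh(u-s)}=\frac{2s}{\sinh s}$. The double integral becomes
$$\int_{\mathbb R}|\tanh s|\,\frac{2s}{\sinh s}\,ds=4\int_0^\infty\frac{s\,ds}{\cosh s}=8\,\mathrm{Cat}.\qquad∎$$

### A.7 Proof of Proposition 7

The predictor (4) is scale equivariant, so we may take $\sigma=1$. Then $E_t(\theta')=|\varepsilon|^2-2\log L_t(\theta')$. The weights in (4) are therefore proportional to $wL_t^\tau$, with $\tau=1/\hat\sigma_t^2$.

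We compare them with the posterior $\pi_t\propto wL_t$. Write $\pi_t(f)$ for a posterior average, and let $\tilde y_{t+1}=m_{t+1}^\theta+\pi_t(D_{t+1})$ be the posterior mean prediction.

**Step 1: from logarithmic to squared loss.** Let $P=N(0,1)$, and let $Q$ be the law of $D+Z$, where $D$ has finite support and $Z\sim P$ is independent of $D$. Put $b=\mathbb ED$ and $f(y)=1-by+b^2y^2/2>0$. Since $f(y)f(-y)=1+b^4y^4/4$, we have $\mathbb E_P\log f\ge0$. The variational formula for the divergence gives
$$\mathrm{KL}(P\|Q)\ge\mathbb E_P\log f-\log\mathbb E_Qf\ge1-\mathbb E_Qf=\tfrac12b^2-\tfrac12b^2\,\mathbb ED^2 .$$
Hence $b^2\le2\,\mathrm{KL}(P\|Q)+\mathbb ED^4$.

Apply this in each round, conditionally on the past. With $Q_w=\sum_{\theta'}w(\theta')P_{\theta'}$, the chain rule gives
$$\sum_{t\le T}\mathbb E(\tilde y_t-m_t^\theta)^2\le2\,\mathrm{KL}(P_\theta\|Q_w)+\sum_{t<T}\mathbb E\,\pi_t(D_{t+1}^4). \tag{8}$$
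Some point of $\mathcal N_T$ has $\rho_T\le C$ and prior mass at least $c/N_T$. Keeping only this term of $Q_w$ shows that $\mathrm{KL}(P_\theta\|Q_w)\le\log N_T+C$.

**Step 2: a likely event.** Let $t<T$ be larger than a constant, and put $\Lambda=r_t^2\log^2t$. The prior uses a net $\mathcal N_s$ with $t\le s\le2t$. This net contains a point $\theta^*$ with $\rho_t\le\rho_s\le C$ and $w(\theta^*)\ge t^{-C}$. We claim that, with probability at least $1-Ce^{-c\log^2t}$, all of the following hold:

1. $\big||\varepsilon|^2-t\big|\le\sqrt t\log t$.
2. Every far point satisfies $\log L_t\le-c_0\log^2t$.
3. Every near point satisfies $|\log L_t|\le\Lambda$ and $|D_{t+1}|\le\Lambda/\sqrt t$.
4. $\log L_t(\theta^*)\ge-\frac12c_0\log^2t$.

Item 1 follows from (Q), and item 2 is Proposition 3. The quadratic form $\log L_t$ has trace $-\rho_t^2/2$ and Frobenius norm at most $\rho_t+\rho_t^2/2$, so (Q) gives item 4.

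For item 3, first fix a near point. The same estimate gives $|\log L_t|\le\Lambda/2$ with the required probability. By Proposition 1 with $s=t$, the centered Gaussian $D_{t+1}$ has variance at most $Cr_t^2/t$, so $|D_{t+1}|\le\Lambda/(2\sqrt t)$ with the required probability. A union bound over a net of the near set of size $t^C$, together with (6), gives item 3.

**Step 3: summation.** On this event, the maximum of $\log L_t$ over the support of $w$ lies in $[-\Lambda,\Lambda]$. By item 1, $|\tau-1|\le C\Lambda/\sqrt t$.

By items 2 and 4, the far set has total weight at most $e^{-c\log^2t}$, both under $\pi_t$ and under the weights of (4). On that set $|D_{t+1}|\le t^C$, by (6). On the near set, $L_t^\tau/L_t=1+O(\Lambda^2/\sqrt t)$. Therefore
$$\pi_t(D_{t+1}^4)\le\frac{C\Lambda^4}{t^2},\qquad|\tilde y_{t+1}-m_{t+1}^\theta|\le\frac{C\Lambda}{\sqrt t},\qquad|\hat y_{t+1}-\tilde y_{t+1}|\le\frac{C\Lambda^3}t .$$
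In particular, the squared errors of $\hat y_{t+1}$ and $\tilde y_{t+1}$ differ by at most $C\Lambda^4t^{-3/2}$.

Off the event, both errors and every $|D_{t+1}(\theta')|$ are at most $t^C|\varepsilon|$. By the Cauchy–Schwarz inequality, the contribution to the expectations is at most $t^Ce^{-c\log^2t}$. The bounded number of initial rounds contributes at most $C$.

All these bounds are summable in $t$, uniformly in $\theta$ and $T$. The last sum in (8) is thus bounded, and so is the cost of replacing $\tilde y$ by $\hat y$. ∎

### A.8 Proof of Theorem 1

Put $\Gamma_T=\log(VN_T)-\frac n2\log(2\pi)$. The two logarithmic formulas follow from three inequalities:
$$\mathcal R_T^{\rm adv}\le\Gamma_T+o(1),\qquad \mathcal R_T^{\log}\ge\Gamma_T-\frac n2-o(1),\qquad \mathcal R_T^{\log}\le\mathcal R_T^{\rm adv}-\frac n2+o(1). \tag{9}$$
In each case we first let $T\to\infty$ and then $\eta\to0$. By Proposition 5(b), $\Delta$ converges to a standard Gaussian vector in law and in all moments, along any sequence of parameters in the bulk.

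**First inequality.** Fix $\ell>1$. Let $\mathbb B(\theta,\ell)=\{\theta_u:|u|\le\ell\}$, and let $\nu_n$ be the volume of the unit ball. Proposition 5(c) gives uniform integrability. With Proposition 5(b), this shows that, uniformly over $\theta\in\Theta_{\eta/2}$,
$$\mathcal S(\mathbb B(\theta,\ell))=\mathbb E_\theta\sup_{|u|\le\ell}L_T(\theta_u)\longrightarrow(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-(|v|-\ell)_+^2/2}\,dv=(2\pi)^{-n/2}\nu_n\ell^n\,(1+O(1/\ell)).$$

Given $y$, let $\hat\theta$ maximize $P_\theta(y)$ over $\Theta_\eta$. By Proposition 5(a), every $\theta\in\mathbb B(\hat\theta,\ell-1)$ lies in $\Theta_{\eta/2}$ and satisfies $\hat\theta\in\mathbb B(\theta,\ell)$. The set of these $\theta$ has volume $(1+o(1))\nu_n(\ell-1)^n$. Thus, uniformly in $y$,
$$\sup_{\theta\in\Theta_\eta}P_\theta(y)\le\frac{1+o(1)}{\nu_n(\ell-1)^n}\int_{\Theta_{\eta/2}}\ \sup_{\theta'\in\mathbb B(\theta,\ell)}P_{\theta'}(y)\ d\mathrm{Vol}(\theta).$$
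Integrate over $y$, use Proposition 6, and let $T\to\infty$ and then $\ell\to\infty$. We obtain
$$\limsup_T\mathcal S(\Theta_\eta)/N_T\le(2\pi)^{-n/2}V .$$
By Proposition 4, for large $T$,
$$\mathcal S(\Theta\setminus\Theta_\eta)\le C\sqrt\eta\,N_T, \tag{10}$$
with $C$ independent of $\eta$. Adding the two bounds and letting $\eta\to0$ proves the first inequality.

**Second inequality.** Draw $\theta$ from the normalized volume on $\Theta_\eta$. The average divergence is minimized by the corresponding mixture, so
$$\mathcal R_T^{\log}\ge\log(V_\eta N_T)-\sup_{\theta\in\Theta_\eta}\mathbb E_\theta\log Z,\qquad Z=\int_{\Theta_\eta}L_T(\theta')\,d\mathrm{Vol}(\theta').$$
Split $Z=Z_{\rm near}+Z_{\rm far}$. By Proposition 5(a), (b) and (d), and a Gaussian integral in $u$,
$$Z_{\rm near}\le\bar Z:=(1+o(1))(2\pi)^{n/2}\exp\Big(\tfrac12|\Delta|^2+\sup_{|u|\le R_T}|\operatorname{rem}(u)|\Big).$$
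We have $\mathbb E\log\bar Z=\frac n2\log(2\pi e)+o(1)$. Since $\bar Z\ge1$, we also have $\log Z\le\log\bar Z+\log(1+Z_{\rm far})$.

On the event of Proposition 3, $Z_{\rm far}\le VN_Te^{-c_0\log^2T}\to0$. Let $\alpha\le e^{-c_0\log^2T}$ be the probability of the complement. Since $\mathbb EZ\le VN_T$, Jensen's inequality bounds the contribution of the complement to $\mathbb E\log(1+Z_{\rm far})$ by $\alpha\log(1+VN_T/\alpha)\to0$. Therefore
$$\mathcal R_T^{\log}\ge\log(V_\eta N_T)-\frac n2\log(2\pi e)-o(1).$$
Letting $\eta\to0$ proves the second inequality.

**Third inequality.** Put $\beta=\eta^{1/4}$ and consider the density
$$Q=(1-\beta)\frac{\sup_{\Theta}P_\theta}{\mathcal S(\Theta)}+\beta\,\frac{\sup_{\Theta\setminus\Theta_\eta}P_\theta}{\mathcal S(\Theta\setminus\Theta_\eta)} .$$
For $\theta\notin\Theta_\eta$, the second component and (10) give $\mathrm{KL}(P_\theta\|Q)\le\log(C\eta^{1/4}N_T)$. For $\theta\in\Theta_\eta$, the first component gives
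$$\mathrm{KL}(P_\theta\|Q)\le\mathcal R_T^{\rm adv}-\log(1-\beta)-\mathbb E_\theta\sup_{\theta'}\log L_T(\theta').$$
Take $\theta'=\theta_\Delta$ when $|\Delta|\le R_T$, and $\theta'=\theta$ otherwise. By Proposition 5(b), the last expectation is at least $n/2-o(1)$. Hence
$$\mathcal R_T^{\log}\le\max\Big\{\mathcal R_T^{\rm adv}-\frac n2-\log(1-\beta)+o(1),\ \ \log(C\eta^{1/4}N_T)\Big\}.$$
For small $\eta$ and large $T$, the second entry is smaller than $\mathcal R_T^{\log}$, by the second inequality of (9). The first entry is then an upper bound on $\mathcal R_T^{\log}$. Letting $\eta\to0$ completes the proof of (9).

**Squared loss.** Proposition 7 gives $\mathcal R_T^{\rm sq}\le2\log N_T+C$. Conversely, take $\sigma=1$ and any point predictor, and let $Q$ have conditional laws $N(\hat y_t,1)$. Then
$$\sum_{t\le T}\mathbb E_\theta(\hat y_t-m_t^\theta)^2=2\,\mathrm{KL}(P_\theta\|Q).$$
The worst-case regret is therefore at least $2\mathcal R_T^{\log}\ge2\log N_T-C$, even when $\sigma$ is known. Since $2\log N_T=n\log T+2\kappa\log\log T$, the theorem follows. ∎
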